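# Cryptic Processes and the Analyticity of Excess Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the excess entropy of a finite ε-machine is analytic. Under finite-range perturbations that preserve the allowed transitions, it is always infinitely differentiable. It is analytic under all such perturbations if and only if there is no *tie*: no family of long words with two statistically different hidden explanations of asymptotically maximal likelihood. Among graphs with a synchronizing word, we characterize those on which the excess entropy has a rational-logarithmic closed form for all finite-range transition probabilities. We give a three-state machine whose excess entropy and crypticity are nowhere analytic on an open set of its own parameters. With probability tending to one, the excess entropy of a large random machine behaves in the same way once one perturbation parameter is added. In these cases no finite formula in exponentials, logarithms, and restricted analytic functions exists. This proves a precise form of the "no shortcuts" conjecture of Mahoney, Ellison, and Crutchfield.

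## I. Introduction

A finite-state source stores information that its output reveals only in part. For a stationary process with past $\overleftarrow X=\dots X_{-2}X_{-1}$ and future $\overrightarrow X=X_0X_1\dots$, the revealed part is the *excess entropy*

$$\mathbf E=I[\overleftarrow X;\overrightarrow X].$$

The stored information is the *statistical complexity* $C_\mu=H[\mathcal S_0]$. This is the state entropy of the process's ε-machine, its minimal unifilar presentation. What remains hidden is the *crypticity*

$$\chi=H[\mathcal S_0|\overrightarrow X]=C_\mu-\mathbf E .$$

Given the machine, $C_\mu$ and the entropy rate follow from one-line formulas. When is the same true of $\mathbf E$ and $\chi$?

Mahoney, Ellison, and Crutchfield [1] gave a finite formula for *$k$-cryptic* processes, those with $H[\mathcal S_k|\overrightarrow X]=0$. They also exhibited a process that is not $k$-cryptic for any $k$, and they conjectured informally that the general problem admits "no shortcuts". Their example nevertheless has a closed form, obtained from the reverse ε-machine [2].

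The cryptic order was later shown to be computable [3], and the reverse machine was found to be infinite in general [4]. Spectral methods give finite expressions when the set of mixed states is finite [5]. Otherwise these methods produce infinite series, and they do not say whether the series can be summed.

The analogous question for the entropy rate of hidden Markov chains goes back to Blackwell [6]. Han and Marcus [7] proved analyticity under positivity assumptions. They also gave nonanalytic examples and an exact criterion for binary chains with an unambiguous symbol. A different obstruction to closed forms for entropy rates appears in Ref. [8], and Ref. [9] uses nonanalyticity to exclude exact expressions for a channel capacity.

Here we give an exact criterion for the excess entropy of every finite ε-machine. As in statistical mechanics, we perturb a process by interactions of arbitrary finite range, and forbidden transitions stay forbidden. There are three main results.

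1. $\mathbf E$ is always smooth. It is analytic under all finite-range perturbations exactly when there is no tie (Thm. 1).
2. On a graph with a synchronizing word, $\mathbf E$ has a rational-logarithmic closed form at every range exactly when equally labeled cycles that can merge are shifts of one another (Thm. 2).
3. Singularities can fill open sets. This happens in the parameters of a three-state machine (Prop. 5). It also happens with high probability for a large random machine, after one perturbation parameter is added (Thm. 3).

The singularities come from long, rare words that a slight change of parameters causes to be explained differently. In this they resemble Griffiths singularities [10]. Our combinatorial conditions are relatives of the twins and dominance properties of weighted automata [11, 12].

The main difficulty is to show that infinitely many singular terms cannot cancel. Proposition 1 does this by showing that analyticity of $\mathbf E$ forces retrodiction to be uniformly stable.

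## II. Ties

Logarithms are natural. We write $X_0^k=X_0\dots X_{k-1}$, and $\mathcal S_k$ is the state that emits $X_k$.

**Definition.** A *presentation* $M$ is a finite, strongly connected graph with state set $Q$ and symbol-labeled edges, in which edges leaving the same state have different labels. Its parameter space $\Theta$ consists of all positive transition probabilities $\theta=(\theta_e)$. It is an *ε-machine* at $\theta$ if different states have different distributions over futures.

Each $\theta$ defines a stationary process, with state distribution $\pi$. If the word $w$ can be read from state $i$, let $\delta(i,w)$ be the state reached, and let $v_i(w)$ count the uses of each edge. Put $I(w,t)=\{i:\delta(i,w)=t\}$. The *score* of a vector $y$ indexed by edges is

$$s_\theta(y)=\sum_e y_e\ln\theta_e ,$$

and $\theta^y=e^{s_\theta(y)}$. Thus $\Pr(w|i)=\theta^{v_i(w)}$.

The *rank* of $w$ is $|\delta(Q,w)|$. A word is *synchronizing* if its rank is one, and *settled* if its rank is the least positive rank. If $w$ is settled and $awb$ can be read from some state, then $b$ is injective on $\delta(Q,aw)$. Hence two paths labeled $awb$ with the same final state coincide after $aw$.

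**Definition.** The *block presentation* $M_R$ has the $R$-edge paths of $M$ as states and the $(R+1)$-edge paths as edges, each labeled by its last symbol. We set $M_0=M$ and write $\Theta_R$ for the parameter space of $M_R$.

A point of $\Theta_R$ lets each transition depend on the preceding $R$ transitions. So $\Theta=\Theta_0\subset\Theta_1\subset\cdots$ are the finite-range perturbations. A block presentation of $M_R$ is again a block presentation of $M$.

A point *synchronizes* if $H[\mathcal S_k|X_0^k]\to0$. We call $\theta^0$ *admissible* if, for each $R$, all points of $\Theta_R$ near $\theta^0$ synchronize.

**Lemma 1.** *Every ε-machine is admissible. If $M$ has a synchronizing word, every point of every $\Theta_R$ synchronizes.*

*Proof.* Every finite ε-machine synchronizes [13, Prop. 2]. Given a point of $\Theta_R$, merge the states of $M_R$ that have equal future distributions. The result is an ε-machine, so the observer asymptotically learns the merged class.

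States of $M_R$ that end in different states of $M$ have different future distributions at $\theta^0$, and therefore also nearby. So the class determines the state of $M$. After $R$ more symbols it determines the state of $M_R$.

For the second claim, a synchronizing word occurs almost surely. ∎

**Definition.** A *pattern* consists of words $b_0,c_1,b_1,\dots,c_r,b_r$ and a state $t$ such that:

- each *loop* $c_l$ is nonempty and fixes every state in $\delta(Q,b_0\cdots b_{l-1})$;
- the word $b_0\cdots b_r$ is settled, and $I=I(b_0\cdots b_r,t)$ is nonempty.

A pattern describes the words $w(k)=b_0c_1^{k_1}b_1\cdots c_r^{k_r}b_r$. All of them have $I(w(k),t)=I$. For $i\in I$, let $y_{il}$ be the count vector of the closed path that $c_l$ traces from $\delta(i,b_0\cdots b_{l-1})$. For real weights $\tau_l\ge0$, put $y_i(\tau)=\sum_l\tau_ly_{il}$. Then

$$v_i(w(k))=v_i(w(0))+y_i(k).$$

A *maximizer* is a state $i\in I$ that maximizes $s_\theta(y_i(\tau))$.

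**Definition.** $M$ has a *tie* at $\theta$ if, for some pattern and some $\tau$, two maximizers have different vectors $y_i(\tau)$.

**Lemma 2.** *Let $d\ne0$ be a real linear combination of count vectors of closed paths, with $\sum_ed_e=0$. Then $s_\theta(d)$ has nonzero gradient everywhere on $\Theta$. In particular, its zero set is nowhere dense.*

*Proof.* If the gradient vanishes, there are numbers $\kappa_i$ with $d_e=\kappa_i\theta_e$ for every edge $e$ leaving $i$. Inflow equals outflow at each state, so $\kappa$ is a multiple of $\pi$. Since $\sum_i\kappa_i=\sum_ed_e=0$, we get $d=0$. ∎

The lemma applies to every nonzero difference $y_i(\tau)-y_j(\tau)$.

**Lemma 3.** *There is a finite list of patterns with the following property. If $w$ is settled and $I(w,t)\neq\emptyset$, then some listed pattern has $I=I(w,t)$ and, for some $k$, satisfies $v_i(w)=v_i(w(k))$ for all $i\in I$.*

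*Proof.* The prefixes $a$ of $w$ define a walk in the finite graph whose vertices are the partial maps $\delta(\cdot,a)$. Mark the first visit to each vertex and the end of the walk. Between consecutive marks, delete simple cycles until none remains.

The resulting walk has bounded length and still visits every vertex that the original did. Reattach each deleted cycle, with its multiplicity, at a visit to its base vertex. This gives a word $w(k)$ in a pattern of bounded size. Its walk has the same steps as the original, with the same multiplicities, and these determine every $v_i$. ∎

### A. The Renewal Expansion

Fix a nonempty settled word $m$ and a state $t_*\in\delta(Q,m)$. A *renewal* occurs at time $k$ if the preceding $|m|$ symbols spell $m$ and $\mathcal S_k=t_*$. The pieces of the hidden path between consecutive renewals are *excursions*. They are independent, with a common law $\mu$.

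Let $T$ be the first renewal time that is at least $|m|$. Let $C$ be the excursion ending at $T$, and put $\Omega=X_0^T$. Stationarity gives

$$\Pr(C=c,\;T=|m|+j)=\frac{\mu(c)}{\mathbb E_\mu|c|},\qquad 0\le j<|c|. \tag{1}$$

The word $\Omega$ consists of the last $T$ symbols of $m$ followed by the label of $C$.

Since $m$ is settled, $(X_0^k,\mathcal S_k)$ determines all renewals in $[|m|,k]$. So each possible value $\omega$ of $\Omega$ has probability

$$Z_\omega=\sum_{i\in I(\omega,t_*)}\pi_i\,\theta^{v_i(\omega)} . \tag{2}$$

**Lemma 4.** *Take a point of some $\Theta_R$ that synchronizes and has independent, identically distributed excursions. Then*

$$\mathbf E=H[\Omega]-\sum_\sigma n_\sigma h_\sigma . \tag{3}$$

*Here $\sigma$ runs over the states of $M_R$, $h_\sigma$ is the entropy of the next symbol from $\sigma$, and $n_\sigma$ is the expected number of visits to $\sigma$ at times $0\le k<T$. The subtracted sum is analytic on $\Theta_R$.*

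*Proof.* By synchronization, $\mathcal S_0$ is almost surely a function of the past, and $\Omega$ is almost surely a function of the future. The symbols from time $T$ onward are independent of $(\overleftarrow X,\Omega)$. Hence

$$\mathbf E=I[\overleftarrow X;\Omega]=H[\Omega]-H[\Omega|\mathcal S_0].$$

By unifilarity, the last term is $\sum_\sigma n_\sigma h_\sigma$. The $n_\sigma$ are occupation times of a finite absorbing chain, so they are rational functions without poles on $\Theta_R$. ∎

We need one particular perturbation.

**Definition.** Let $F$ be a set of excursions with at least $L$ edges, in which membership depends only on the first $L$ edges. For $z>-1$, the *tilt* by $F$ replaces $\mu(c)$ by a law proportional to $\mu(c)(1+z1_F(c))$.

Suppose the current excursion has so far followed the path $a$. Under the tilt, the next edge is $e$ with probability

$$\theta_e\,\frac{1+z\mu(F|ae)}{1+z\mu(F|a)} .$$

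This equals $\theta_e$ once $|a|\ge L$. The tilted process is therefore a point of $\Theta_{L+|m|}$ that depends analytically on $(\theta,z)$. We write $\mathbf E(\theta,z)$ for its excess entropy.

Under the untilted law, put

$$q_\omega=\Pr(C\in F\,|\,\Omega=\omega),\qquad \bar q=\Pr(C\in F).$$

So $q_\omega$ is a retrodiction of how the current excursion began. By Eq. (1), $\bar q$ is a rational function of $\theta$, and

$$\Pr\nolimits_z(\Omega=\omega)=\frac{Z_\omega(1+zq_\omega)}{1+z\bar q}. \tag{4}$$

Wherever the tilted process synchronizes, Eqs. (3) and (4) show that $\mathbf E(\theta,z)$ is analytic if and only if

$$G(\theta,z)=\sum_\omega Z_\omega(1+zq_\omega)\ln\!\big[Z_\omega(1+zq_\omega)\big]$$

is analytic. The same holds in $\theta$ alone, with $z$ fixed.

**Lemma 5.** *Locally uniformly in $\theta$, the sum $\sum_\omega Z_\omega e^{\eta|\omega|}$ is bounded for some $\eta>0$. Derivatives of order $j$ satisfy*

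$$|\partial^jZ_\omega|\le C_jZ_\omega|\omega|^j,\qquad|\partial^jq_\omega|\le C_j|\omega|^j .$$

*Consequently $\mathbf E$ is infinitely differentiable near every admissible point.*

*Proof.* From any state, a renewal occurs within a bounded time with probability bounded below. This gives the exponential moment.

Each term of Eq. (2) is a product of $|\omega|+1$ positive smooth factors from a finite list. This gives the bound for $Z_\omega$. The same argument applies to $Z'_\omega=\Pr_{z=1}(\Omega=\omega)$, which is at most $2Z_\omega$. The bound for $q_\omega=(1+\bar q)Z'_\omega/Z_\omega-1$ follows.

Finally, $|\ln Z_\omega|=O(|\omega|)$. So $\sum_\omega Z_\omega\ln Z_\omega$ may be differentiated term by term any number of times. ∎

### B. Analyticity and Retrodiction

Lemma 5 allows $q_\omega$ to become more sensitive to $\theta$ as $\omega$ grows longer. Analyticity forbids this, however rare the word.

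**Proposition 1.** *If $G$ is analytic at $(\theta^1,z_1)$, with $z_1>-1$, then the functions $q_\omega$ have a common Lipschitz constant on a neighborhood of $\theta^1$.*

*Proof.* We first reduce to $z_1=0$. Replace $Z_\omega$ by $\Pr_{z_1}(\Omega=\omega)$, replace $q_\omega$ by $(1+z_1)q_\omega/(1+z_1q_\omega)$, and replace $z$ by $(z-z_1)/(1+z_1)$. This preserves Eq. (4), the bounds of Lemma 5, and the hypothesis. The change in $q_\omega$ is a diffeomorphism of $[0,1]$, so it also preserves the conclusion.

Let $N_n(\theta)=\sum_\omega Z_\omega q_\omega^n$. For $n\ge2$, the coefficient of $z^n$ in $G$ is $(-1)^nN_n/(n(n-1))$. Also $N_0=1$ and $N_1=\bar q$. By hypothesis, then, all $N_n$ extend holomorphically to one complex ball of radius $3\rho$ about $\theta^1$, where $|N_n|\le A^n$ for some constant $A$.

For $\xi>0$, consider

$$\psi_\xi(\theta)=\sum_\omega Z_\omega e^{\mathrm i\xi q_\omega}=\sum_{n\ge0}\frac{(\mathrm i\xi)^n}{n!}N_n(\theta).$$

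The first expression gives $|\psi_\xi|\le1$ at real points. The second extends $\psi_\xi$ to the complex ball, with $|\psi_\xi|\le e^{A\xi}$.

Fix a real $\theta$ within $\rho$ of $\theta^1$ and a real unit direction $\nu$ tangent to $\Theta$. Apply the two-constants theorem [14] to $u\mapsto\psi_\xi(\theta+u\nu)$ on each half of the disc $|u|\le\rho$. For $|u|\le\rho/2$, the harmonic measure of the semicircular arc is at most $2|\operatorname{Im}u|/\rho$. Therefore

$$|\psi_\xi(\theta+u\nu)|\le e^{B\xi|\operatorname{Im}u|},\qquad B=2A/\rho .$$

Fix $j\geq1$. For large $\xi$, Cauchy's estimate on the circle of radius $j/(B\xi)$ gives

$$|\partial_\nu^j\psi_\xi(\theta)|\le j!\,e^j\,(B\xi/j)^j\le(eB\xi)^j .$$

On the other hand, termwise differentiation using Lemma 5 gives

$$\partial_\nu^j\psi_\xi(\theta)=(\mathrm i\xi)^j\sum_\omega Z_\omega(\partial_\nu q_\omega)^je^{\mathrm i\xi q_\omega}+O(\xi^{j-1}),$$

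and this series converges absolutely.

We now isolate one atom by Wiener's averaging argument. Fix a word $\omega_0$. Divide by $(\mathrm i\xi)^je^{\mathrm i\xi q_{\omega_0}}$, average over $\xi\in[K,2K]$, and let $K\to\infty$. Dominated convergence yields

$$\Big|\sum_{\omega:\,q_\omega=q_{\omega_0}}Z_\omega(\partial_\nu q_\omega)^j\Big|\le(eB)^j .$$

For even $j$ every term is nonnegative, so $Z_{\omega_0}^{1/j}|\partial_\nu q_{\omega_0}|\le eB$. Letting $j\to\infty$ gives $|\partial_\nu q_{\omega_0}|\le eB$. This bound is independent of $\omega_0$, $\theta$, and $\nu$. ∎

### C. The Analyticity Criterion

**Definition.** A pattern *switches* at $\theta^1$ with respect to a vector $y$ if every neighborhood of $\theta^1$ contains points $\theta',\theta''$ with the following property. For some common $\tau$ with $\tau_1>0$, every maximizer at $\theta'$ has $y_{i1}=y$, and no maximizer at $\theta''$ does.

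**Proposition 2.** *If $M$ has a tie at $\theta^0$, then some pattern switches at $\theta^0$.*

*Proof.* Choose a tie with the fewest loops. Then $\tau_1>0$, since otherwise the first loop could be deleted. Put

$$g(\theta,\lambda)=\max_{i\in I}s_\theta\Big(\lambda y_{i1}+\sum_{l\ge2}\tau_ly_{il}\Big).$$

By Lemma 2, $g(\cdot,\tau_1)$ is not differentiable at $\theta^0$. By minimality, a single vector attains the maximum in $g(\theta^0,0)$. So $g(\cdot,0)$ is analytic near $\theta^0$.

Call $\theta$ generic if different vectors $y_{i1}$ have different scores. Generic points are dense, by Lemma 2. At such a point, for all but finitely many $\lambda$, the maximizers share one first-loop vector $y(\theta,\lambda)$. Moreover,

$$g(\theta,\tau_1)-g(\theta,0)=s_\theta\Big(\int_0^{\tau_1}y(\theta,\lambda)\,d\lambda\Big).$$

Suppose that the integral is the same vector at all generic points of some neighborhood of $\theta^0$. By continuity, $g(\cdot,\tau_1)$ is then analytic near $\theta^0$, a contradiction.

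So every neighborhood contains generic $\theta',\theta''$ with $y(\theta',\lambda)\ne y(\theta'',\lambda)$ for some $\lambda>0$. There are only finitely many first-loop vectors, so one value of $y(\theta',\lambda)$ serves for all neighborhoods. ∎

**Proposition 3.** *Fix a pattern, a vector $y$, and a compact set $U\subset\Theta$. There is a set $F$ with the following property. If the pattern switches with respect to $y$ at an interior point $\theta^1$ of $U$, then $G$ is not analytic at $(\theta^1,z)$ for any $z>-1$.*

*Proof.* Extend $b_r$ by a word that ends in $m$ and leads from $t$ to $t_*$. Since $b_0\cdots b_r$ is settled, this does not change $I$ or the vectors $y_{il}$.

Choose $K$ so that, for all $\theta\in U$ and all states $i$,

$$\Pr(\text{a renewal occurs in }[-K,0]\mid\mathcal S_0=i)\ge3/4 .$$

Put $L=K+|b_0|+|c_1|$. Let $F$ consist of the excursions with at least $L$ edges whose edges numbered $K+|b_0|+1,\dots,L$ have count vector $y$.

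Take $\theta',\theta''\in U$ and $\tau$ as in the definition of switching. Let $w=w(k)$ with $k_l=\lfloor N\tau_l\rfloor$, and condition on the event

$$X_0^{|w|}=w,\qquad\mathcal S_{|w|}=t_* .$$

This event determines a value $\omega$ of $\Omega$. The path after $T$ is independent of $(C,\Omega)$, so the conditional probability that $C\in F$ is $q_\omega$.

Two states of $I$ have different first-loop vectors. Their paths do not merge during $b_0c_1^{k_1}$, but they do merge later. Hence $m$ does not occur in that prefix, and $T>|b_0|+k_1|c_1|$.

By the Markov property, with conditional probability at least $3/4$ the excursion $C$ starts at a time in $[-K,|m|)$. For large $N$, the edges tested by $F$ then lie inside the stretch $c_1^{k_1}$. They cover one full period of its closed path. In that case $C\in F$ exactly when $i=\mathcal S_0$ has $y_{i1}=y$.

The conditional probability of $\mathcal S_0=i$ is proportional to $\pi_i\theta^{v_i(w)}$. It concentrates on the maximizers as $N\to\infty$. Thus, for large $N$,

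$$q_\omega(\theta')\ge2/3,\qquad q_\omega(\theta'')\le1/3 .$$

Since $\theta'$ and $\theta''$ can be arbitrarily close to $\theta^1$, there is no common Lipschitz constant. Proposition 1 finishes the proof. ∎

**Proposition 4.** *If $\theta^0$ is admissible and $M$ has no tie at $\theta^0$, then $\mathbf E$ is analytic at $\theta^0$ as a function on $\Theta$.*

*Proof.* Fix a pattern from Lemma 3 and a state $i\in I$. The weights $\tau$ for which $i$ is a maximizer at $\theta^0$ form a polyhedral cone. At each of its finitely many generators, and for each $j\in I$, the score of $y_i(\tau)-y_j(\tau)$ is positive unless that vector is zero. So there is $\varepsilon>0$ with

$$s_{\theta^0}\big(y_i(\tau)-y_j(\tau)\big)\ge\varepsilon\,\|y_i(\tau)-y_j(\tau)\|_1$$

at the generators. By the triangle inequality, this holds on the whole cone.

The list of patterns is finite. Hence there are constants $\varepsilon,D>0$ such that each $\omega$ has a state $i\in I(\omega,t_*)$ with

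$$s_{\theta^0}(v_j-v_i)\le D-\varepsilon\|v_j-v_i\|_1\quad\text{for all }j\in I(\omega,t_*),$$

where $v_j=v_j(\omega)$.

Write $Z_\omega=\theta^{v_i}B_\omega$, with $B_\omega=\sum_j\pi_j\theta^{v_j-v_i}$. Take a small complex neighborhood on which $|\ln\theta_e-\ln\theta_e^0|\le\varepsilon$ for all $e$. There the functions $B_\omega$ are holomorphic and uniformly bounded. Also $B_\omega(\theta^0)\ge\min_j\pi_j(\theta^0)$. By Cauchy's estimate, $\operatorname{Re}B_\omega$ is bounded below by a positive constant on a smaller neighborhood that does not depend on $\omega$.

On that neighborhood $\ln Z_\omega$ is holomorphic and $O(|\omega|)$. Shrinking it again, we have $|Z_\omega(\theta)|\le2Z_\omega(\theta^0)e^{\eta|\omega|/2}$, with $\eta$ from Lemma 5. So $\sum_\omega Z_\omega\ln Z_\omega$ converges uniformly there. Now apply Lemma 4. ∎

**Theorem 1.** *Let $(M,\theta^0)$ be a finite ε-machine, or more generally let $\theta^0$ be admissible. For every $R$, the excess entropy is infinitely differentiable near $\theta^0$ in $\Theta_R$. It is analytic at $\theta^0$ in every $\Theta_R$ if and only if no block presentation of $M$ has a tie at $\theta^0$.*

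*Proof.* Smoothness is Lemma 5, applied to $M_R$. If no block presentation has a tie, apply Prop. 4 to each of them.

Suppose that $M_R$ has a tie. Propositions 2 and 3, applied to $M_R$, give a tilt for which $\mathbf E(\theta,z)$ is not analytic at $(\theta^0,0)$. The tilt is an analytic map into some $\Theta_{R'}$. So $\mathbf E$ is not analytic at $\theta^0$ in $\Theta_{R'}$. ∎

### D. Closed Forms

The formulas for $\mathbf E$ in the examples of Ref. [1] all have the following shape.

**Definition.** A *closed form* on a parameter space is a finite sum $\sum_ka_k\ln b_k$, where $a_k$ and $b_k$ are rational functions without poles there and $b_k>0$.

**Definition.** $M$ is *twinned* if any two closed paths with the same label are cyclic shifts of one another whenever some word leads their base states to a common state.

**Theorem 2.** *If $M$ has a synchronizing word, the following are equivalent:*

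*(a) $M$ is twinned;*

*(b) $\mathbf E$ has a closed form on every $\Theta_R$;*

*(c) $\mathbf E$ is analytic on every $\Theta_R$.*

*When they fail, $\mathbf E$ is nonanalytic, in some $\Theta_R$, at the process of maximal entropy.*

*Proof.* Clearly (b) implies (c).

Assume (a). Closed paths of $M_R$ correspond bijectively to those of $M$, so $M_R$ is twinned too. It therefore suffices to treat $M$.

In any pattern, $y_{il}$ is independent of $i\in I$. By Lemma 3, the differences $v_i(w)-v_j(w)$ take finitely many values over settled words $w$ that merge $i$ and $j$. The same is true over all words after which $i$ and $j$ can still merge, because a bounded extension makes such a word settled and merges them.

A finite automaton can therefore track all these differences. The values of $\Omega$ split into finitely many regular languages, on each of which $I(\omega,t_*)$ and the differences are constant.

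On one such language, fix $i\in I(\omega,t_*)$. Then $Z_\omega=\theta^{v_i(\omega)}B$ for a single positive rational function $B$. The sum $A=\sum_\omega\theta^{v_i(\omega)}$ over the language is a rational function of the variables $\theta_e$. By Lemma 5 it converges near $\Theta$. The language contributes

$$AB\ln B+B\sum_e\theta_e\frac{\partial A}{\partial\theta_e}\ln\theta_e$$

to $\sum_\omega Z_\omega\ln Z_\omega$. Lemma 4 now gives (b).

Finally, suppose that two closed paths with label $c$ violate (a). For $R\ge|c|$, their lifts to $M_R$ share no edge. Take $b_0=c_1$ to be a power of $c$ that acts idempotently on the states of $M_R$. Take $b_1$ to merge the two lifts and then synchronize.

The process of maximal entropy has $\theta_e=r_j/(\Lambda r_i)$ on each edge $e$ from $i$ to $j$. Here $\Lambda$ and $r$ are the Perron eigenvalue and right eigenvector of the adjacency matrix. All closed paths of a given length then have the same score, so the pattern is a tie. Theorem 1 shows that (c) fails at this point. ∎

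## III. Examples

We begin with processes that have closed forms, continue with a machine whose singular set can be found exactly, and end with random machines.

### A. Finite Cryptic Order and the Nemo Process: Twinned

Suppose that two different closed paths have label $c$ and that their base states merge on $b$. Futures beginning with $c^kb$ leave $\mathcal S_{k|c|}$ uncertain, for every $k$. So the process has infinite cryptic order. Every ε-machine of finite cryptic order is therefore twinned.

The converse fails. In the Nemo Process of Ref. [1], the symbol $1$ synchronizes and the symbol $0$ permutes the three states cyclically. Closed paths with a common label containing $1$ coincide. Those labeled only by $0$s run around the same cycle. So this ∞-cryptic machine is twinned, which explains its closed form.

### B. The Two-Coin Process: An Open Set of Singularities

The machine has states $V,A,B$ and symbols $0,1,2$. From $V$, it emits $0$ and moves to $A$ with probability $a$. Otherwise it emits $1$ and moves to $B$. From $A$, it emits $x$ with probability $\alpha_x$, staying at $A$ if $x\in\{0,1\}$ and returning to $V$ if $x=2$. State $B$ does the same with probabilities $\beta_x$.

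This is an ε-machine whenever $\alpha\ne\beta$. Its state distribution is proportional to $(1,\,a/\alpha_2,\,(1-a)/\beta_2)$.

**Proposition 5.** *As a function of its own five parameters, the excess entropy of the Two-Coin Process is analytic exactly where*

$$(\alpha_0-\beta_0)(\alpha_1-\beta_1)>0 .$$

*On the open set where this product is negative, both $\mathbf E$ and $\chi$ are infinitely differentiable and nowhere analytic.*

*Proof.* Two paths in a pattern can differ on a loop only before the first $2$. On all such loops, one stays at $A$ and the other at $B$. If the product is positive, the same coin has the strictly higher score on each of these loops. There is then no tie, and Prop. 4 applies.

Now let the product be negative. Take $m=2$ and $t_*=V$, and let $F$ be the excursions whose first symbol is $0$. The tilt merely replaces $a$ by $a(1+z)/(1+az)$, so it stays within the five-parameter family.

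For $\omega=0^j1^k2$ with $j\ge1$, summing over the three initial states gives

$$\frac{q_\omega}{1-q_\omega}=\frac{a(1+\alpha_2/\alpha_0)}{1-a}\Big(\frac{\alpha_0}{\beta_0}\Big)^j\Big(\frac{\alpha_1}{\beta_1}\Big)^k .$$

The two ratios lie on opposite sides of $1$. We can therefore let $j,k\to\infty$ while keeping these odds bounded away from $0$ and $\infty$. With $\alpha_1$ fixed, the derivative of the log odds in $\alpha_0$ is $j/\alpha_0+O(1)$. So the derivatives of $q_\omega$ are unbounded, and Prop. 1 excludes analyticity.

Points where the product vanishes are limits of such points, so they are singular too. Finally, $C_\mu=H[\pi]$ is analytic where $\alpha\ne\beta$, and $\chi=C_\mu-\mathbf E$. ∎

### C. Random Machines: Typically Singular

**Definition.** A *conflict* at $\theta$ is a two-loop pattern, together with a vector $y$, such that:

- the loops have no symbol in common;
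- the states maximizing $s_\theta(y_{i1})$ are exactly those with $y_{i1}=y$;
- none of those states maximizes $s_\theta(y_{i2})$.

These conditions are open in $\theta$.

**Lemma 6.** *A conflict at $\theta^1$ switches at $\theta^1$ with respect to $y$.*

*Proof.* Take $\tau=(1,\lambda)$. Consider the best score among states with $y_{i1}=y$, minus the best score among the other states. For $\theta$ near $\theta^1$, this is a concave function of $\lambda$ that is positive at $0$ and eventually negative. It changes sign at a single value $\lambda_*(\theta)>0$.

Suppose that $\lambda_*$ is constant on an open set. That set is covered by the zero sets of the scores of finitely many vectors

$$y_{i1}-y_{j1}+\lambda_*(y_{i2}-y_{j2}),\qquad y_{i1}\neq y_{j1}.$$

These vectors are nonzero, because the two loops use disjoint edges. This contradicts Lemma 2.

So every neighborhood of $\theta^1$ contains points with $\lambda_*(\theta')>\lambda_*(\theta'')$. Choose $\lambda$ between these values. ∎

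Fix an alphabet with at least two symbols. On $n$ states, choose every $\delta(i,x)$ uniformly and independently. Independently choose each state's symbol probabilities uniformly from the simplex. With probability tending to one, the graph has a synchronizing word [15] and hence a unique closed strongly connected component. This component is almost surely an ε-machine. We call it the *random machine* $(M,\theta^0)$.

**Theorem 3.** *With probability tending to one as $n\to\infty$, the random machine has a neighborhood $U$ of $\theta^0$ in $\Theta$ and a tilt such that:*

*(i) $\mathbf E(\theta,z)$ is analytic at no point of $U\times(-1,\infty)$;*

*(ii) for almost every $z\in[-\frac12,\frac12]$, the function $\theta\mapsto\mathbf E(\theta,z)$ is analytic at no point of $U$.*

*Proof.* The Appendix shows that there is a conflict at $\theta^0$ with probability tending to one. It persists on a compact neighborhood of $\theta^0$, whose interior we take as $U$. Lemma 6 and Prop. 3 give (i).

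For (ii) we use Bernstein's argument for separate analyticity. For real $\theta\in U$, the function $G(\theta,\cdot)$ is holomorphic and uniformly bounded on $|z|\le3/4$. On a closed rational box $J\subset U$, expand $G(\cdot,z)$ in products of Chebyshev polynomials. The coefficients $c_\gamma(z)$ are holomorphic and uniformly bounded.

If $G(\cdot,z)$ is analytic somewhere in $U$, then for some such box $J$ and some integer $N$,

$$|c_\gamma(z)|\le Ne^{-|\gamma|/N}\quad\text{for all }\gamma .$$

If (ii) fails, one pair $(J,N)$ works on a compact set of $z\in[-\frac12,\frac12]$ of positive measure. Such a set has positive capacity. The two-constants theorem then gives uniform exponential decay of $c_\gamma(z)$ on $|z|\le0.6$. So $G$ is jointly analytic in the interior of $J\times[-\frac12,\frac12]$, contradicting (i). ∎

Nowhere analyticity excludes far more than the closed forms of Thm. 2. Call a function *tame* if it is definable in $\mathbb R_{\mathrm{an},\exp}$. This class allows any finite combination of:

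- arithmetic, exponentials, and logarithms;
- analytic functions restricted to compact boxes;
- case distinctions and implicit equations, including eigenvalues;
- optimization over finitely many real variables.

**Corollary 1.** *No tame function agrees with $\mathbf E$ on a nonempty open subset of the singular region in Prop. 5, or of the set $U\times(-1,\infty)$ in Thm. 3. In the first case the same holds for $\chi$.*

*Proof.* A tame function on an open set is analytic on a dense open subset [16]. ∎

## IV. Conclusion

Infinite cryptic order does not by itself obstruct a formula for the excess entropy. For graphs with a synchronizing word, the obstruction is a pair of different periodic explanations of the same data that later merge. When such explanations tie for maximal likelihood, the excess entropy is singular. For large random machines, the ties survive every small change of the transition probabilities. Corollary 1 then shows that there is no shortcut by a tame formula, even one tailored to the machine's graph.

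Three questions remain. Our general proof of singularity adds one finite-range parameter. For the Two-Coin Process that parameter is already present, but we do not know whether a tie in $M$ always produces a singularity within $\Theta$ itself. We have also not bounded the block length at which a tie must first appear. Finally, our results concern formulas, and they leave open the computational cost of approximating $\mathbf E$.

## Appendix: Conflicts in Random Machines

We show that the random machine has a conflict with probability tending to one. Call its state set the *core*. The symbols $0$ and $1$ act on the $n$ states as independent uniform random maps. We use the following published facts.

**(F1)** The number of states on cycles outside the core is bounded in probability [17, Thm. 2].

**(F2)** A random map has at most $1/l$ cycles of length $l$ in expectation. Its number of cycles of length at most $K$ converges to a Poisson variable with mean $\sum_{l\le K}1/l$ [18].

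**(F3)** After division by $\sqrt n$, both the number of cyclic points and the length of the cycle reached from a given point converge in law to finite, strictly positive variables [18].

**(F4)** The number of different cycles reached from $J$ given points tends to infinity in probability, as $n\to\infty$ and then $J\to\infty$ [18].

The *value* of a cycle is the average of $\ln\theta_e$ along it. For a $0$-cycle or $1$-cycle of length $l$, this is a mean $W_l$ of $l$ independent variables. They have a continuous law with mean $\bar w<0$, finite variance $\varsigma^2>0$, and support reaching up to $0$. For each $b\ge0$,

$$\inf_l\ \Pr\Big(W_l>\bar w+\min\{b/\sqrt l,\ |\bar w|/2\}\Big)>0 . \tag{5}$$

Indeed, each term is positive, and the central limit theorem gives a positive limit. Given the graph, different cycles of the same symbol have independent and almost surely different values.

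Use the pattern

$$b_0=0^n,\quad c_1=0^{n!},\quad b_1=1^n,\quad c_2=1^{n!},$$

with $b_2$ a synchronizing word. Let $\Gamma$ be the $0$-cycle of highest value in the core. The pattern is a conflict if some $1$-cycle reached from a $0$-cyclic state of the core has higher value than every $1$-cycle reached from $\Gamma$. Fix $\varepsilon>0$, and let $n$ be large.

*The cycle $\Gamma$ is short.* By (F1), (F2), and Eq. (5), there is $K$ such that, with probability at least $1-\varepsilon$, some $0$-cycle of the core has length at most $K$ and value above $\bar w$. For a small enough $d>0$, this value exceeds $\bar w+d$ with probability at least $1-2\varepsilon$.

By (F2) and Chebyshev's inequality, the probability that a $0$-cycle longer than $K'$ has value above $\bar w+d$ is at most $\sum_{l>K'}\varsigma^2/(l^2d^2)$. This is below $\varepsilon$ for large $K'$. So $|\Gamma|\le K'$ with probability at least $1-3\varepsilon$.

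*Short $0$-cycles lead to $1$-cycles of nearly average value.* Let $Y$ be the set of states on $0$-cycles of length at most $K'$. It has expected size at most $K'$ and is independent of the $1$-edges. By (F3), for a small enough $a>0$, all $1$-cycles reached from $Y$ have length at least $a\sqrt n$, with probability at least $1-\varepsilon$. By Chebyshev's inequality, for large $B$ they all have value at most $\bar w+Bn^{-1/4}$, with probability at least $1-2\varepsilon$.

*Some other reachable $1$-cycle does better.* The set of all $0$-cyclic states is independent of the $1$-edges, and its size tends to infinity in probability. By (F4) and (F1), the number of $1$-cycles reached from $0$-cyclic states of the core also tends to infinity in probability.

By (F3), for large $a'$ all these cycles have length at most $a'\sqrt n$, with probability at least $1-\varepsilon$. Apply Eq. (5) with $b=B\sqrt{a'}$. Each cycle independently has value above $\bar w+Bn^{-1/4}$ with probability bounded below. So at least one does, with probability at least $1-2\varepsilon$.

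A union bound gives a conflict with probability at least $1-7\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the claim follows. ∎
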